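\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Range}{Rg}
\DeclareMathOperator{\diag}{diag}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumptions}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\title{Two-sided error bounds for the\\ iterated Golub-Kahan-Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Golub-Kahan-Tikhonov method treats a linear ill-posed problem by carrying out $i$ steps of iterated Tikhonov regularization in a Krylov subspace of dimension $\ell$. Its known convergence rates require the projected operator to be close in norm to the given one. A second parameter choice rule disregards this distance and works with much smaller subspaces, but only a monotonicity property has been shown for it, under an additional hypothesis on the solution.

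This paper analyzes the second rule for any bounded operator between Hilbert spaces, with a known noise bound $\delta$ and in exact arithmetic. For every $\ell$, the error is at most a multiple of the optimized a priori bound for unprojected iterated Tikhonov regularization, plus the error of the $\ell$-th LSQR iterate. The latter term is absent once the LSQR residual is at most $\delta$. When the safety factor $\tau$ of the rule exceeds one, the same sum also bounds the error from below, for every solution and every admissible noise, with a constant that depends only on $\tau$ and $i$. Under a H\"older source condition of order $\nu\le i$, we obtain the optimal rate $\delta^{2\nu/(2\nu+1)}$ for every $\ell$ at which the LSQR residual is at most $2\delta$, with a constant that does not depend on the operator, $\ell$, or $i$. For $\tau>1$, we characterize the solutions for which these rates hold.
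\end{abstract}

\section{Introduction}
Let $\X$ and $\Y$ be real Hilbert spaces and let $T\colon\X\to\Y$ be a nonzero bounded linear operator. We wish to approximate the solution $x^\dagger$ of minimal norm of a solvable equation
\begin{equation}\label{eq}
 Tx=y
\end{equation}
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$ is known. The range of $T$ need not be closed, and therefore regularization is called for. The operator may also be a matrix obtained by discretization. In that case one looks for error bounds that do not deteriorate when the discretization is refined.

Large problems of this kind are often reduced by $\ell$ steps of Golub-Kahan bidiagonalization and regularized afterwards \cite{bjorck88,os81}. The reduction replaces $T$ by an operator $T^{(\ell)}$ of rank at most $\ell$. Bianchi, Donatelli, Furch\`i, and Reichel \cite{bdfr} apply $i$ steps of iterated Tikhonov regularization to the reduced problem and call this the iterated Golub-Kahan-Tikhonov (iGKT) method. Their analysis, like the related ones in \cite{alqahtani,iat}, builds on Neubauer \cite{neubauer88} and treats $T-T^{(\ell)}$ as a modeling error of norm at most $h_\ell$. For a fixed matrix they obtain the rate $O(\delta^{2i/(2i+1)})$ when $h_\ell\sim\delta$.

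The requirement $h_\ell\sim\delta$ is severe. It forces the subspace to account for all singular values above the noise level, and it cannot be met as $\delta\to0$ when $T$ is not compact. Moreover, the regularization parameter then depends on $h_\ell$ and $\|x^\dagger\|$. For these reasons, a second rule, with $h_\ell$ set to zero, is proposed in \cite[Section 6]{bdfr}. It gives good reconstructions in small subspaces, but no convergence result is given for it. Its only support is a monotonicity property, whose hypothesis is reported to fail in all four computed examples of \cite{bdfr}.

Without projection, the second rule is the one of Raus \cite{raus} and Gfrerer \cite{gfrerer}, whose monotonicity and quasi-optimality properties are well understood \cite{rh07,th99}. Without Tikhonov regularization, the method is LSQR \cite{ps82}, which is order optimal when stopped by the discrepancy principle \cite{hanke95,nem86}. Less is known about the combination. Frommer and Maass \cite{fm99} truncate conjugate gradient iterations for the standard Tikhonov equations by a test that depends on the regularization parameter and on $\delta$. Gerth and Soodhalter \cite{gs25} relate the hybrid iterates to the conjugate gradient iterates for a fixed parameter, and Hucker, Rei\ss, and Stark \cite{hrs25} compare the risks of conjugate gradients and gradient flow for ridge regression. More recently, Kindermann \cite{kindermann} has shown order optimality of least-squares methods in rational Krylov subspaces, and Verma, Bajpai, and Giri \cite{vbg26} have shown that a randomized iGKT method with fixed $\ell$ converges to a solution of the projected problem.

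The aim of this paper is to determine the error of the iGKT method with the second rule, up to constant factors, for every $\ell$. Let $\tau\ge1$ be the safety factor of the rule, where $\tau=1$ is the choice in \cite{bdfr}. Let $\Phi_i(\delta)$ be the usual a priori error bound for unprojected iterated Tikhonov regularization, minimized over the regularization parameter. Let $\Lambda_\ell$ be the error of the $\ell$-th LSQR iterate if its residual exceeds $\delta$, and zero otherwise. We show that the error $\Err_\ell$ of the iGKT method satisfies
\begin{equation*}
 \frac{\tau-1}{2(\tau-1)+4\sqrt i}\,\bigl(\Phi_i(\delta)+\Lambda_\ell\bigr)\le \Err_\ell\le(\tau+2)\,\Phi_i(\delta)+\Lambda_\ell .
\end{equation*}
No source condition is needed, and $h_\ell$ does not appear. The iGKT rates of \cite{bdfr} are a special case of our upper bounds, and the monotonicity property turns out to hold without its hypothesis. To our knowledge, these are the first matching upper and lower bounds for the method with an a posteriori parameter choice, also when $i=1$.

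Three known ideas enter the proofs. The first is that a Lanczos approximation interpolates at the Ritz values \cite{saad92}, with a remainder of fixed sign for functions such as the Tikhonov filter; see \cite{druskin,fgs14} and, for near-optimality results based on this fact, \cite{cp26,schweitzer}. The second is to pair the error with vectors $T^*\zeta$, where $\zeta$ is a polynomial in $TT^*$ applied to the data, as Hanke \cite{hanke97} does for conjugate gradients. The third is to argue separately above and below the chosen parameter, as in the theory of unprojected rules \cite{rh07,th99}.

Section~\ref{sec:pre} collects facts on iterated Tikhonov regularization, and Section~\ref{sec:igkt} recalls the iGKT method and the results of \cite{bdfr}. The error bounds and their consequences are stated in Section~\ref{sec:conv}, and Section~\ref{sec:disc} includes the discretization error. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes. The main theorem is proved in the appendix.

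\section{Preliminaries}\label{sec:pre}
Let $A\coloneqq T^*T$ and let $\{F_\lambda\}$ be its spectral family. For an integer $i\ge1$, a parameter $\alpha>0$, and $\lambda\ge0$, define
\begin{equation*}
 z_\alpha(\lambda)\coloneqq\frac{\alpha}{\alpha+\lambda},\qquad f_\alpha\coloneqq z_\alpha^i,\qquad
 g_\alpha\coloneqq\frac1\alpha\sum_{k=1}^i z_\alpha^k,\qquad t\coloneqq\frac i\alpha .
\end{equation*}
Then $f_\alpha=1-\lambda g_\alpha$, $0\le g_\alpha\le t$, and $\lambda g_\alpha\le1$. Hence every continuous function $c$ with $0\le c\le g_\alpha$ satisfies
\begin{equation}\label{filter}
 \|c(A)T^*\|\le\sqrt t,\qquad \|c(A)A\|\le1 .
\end{equation}
The iterated Tikhonov solution is $x^\delta_{\alpha,i}\coloneqq g_\alpha(A)T^*y^\delta$, and
\begin{equation}\label{split}
 x^\dagger-x^\delta_{\alpha,i}=f_\alpha(A)x^\dagger-g_\alpha(A)T^*(y^\delta-y).
\end{equation}
The best error bound that \eqref{filter} and \eqref{split} provide is $\Phi_i(\delta)$, where
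\begin{equation*}
 \Phi_i(s)\coloneqq\inf_{\alpha>0}\Bigl\{\|f_\alpha(A)x^\dagger\|+s\sqrt{i/\alpha}\Bigr\},\qquad s>0 .
\end{equation*}

We will use a few standard properties of this function; cf.\ \cite{ehn}. It is nondecreasing, bounded by $\|x^\dagger\|$, and satisfies $\Phi_i(Cs)\le C\Phi_i(s)$ for $C\ge1$. Since $f_\alpha(\lambda)=(1+t\lambda/i)^{-i}$ decreases with $i$ for fixed $t$, we have $\Phi_i\le\Phi_1$. Further, $\Phi_1(s)\to0$ as $s\to0$, because $x^\dagger\perp\ker(T)$. As $\|f_\alpha(A)x^\dagger\|$ increases with $\alpha$,
\begin{equation}\label{philow}
 \Phi_i(s)\ge\min\bigl\{\|f_\beta(A)x^\dagger\|,\ s\sqrt{i/\beta}\bigr\}\qquad\text{for all }\beta>0 .
\end{equation}
Finally, let $\X_{\nu,\rho}\coloneqq\{A^\nu w\mid w\in\X,\ \|w\|\le\rho\}$ with $\rho>0$. For $0<\nu\le i$ we have $(1+t\lambda/i)^i\ge(1+t\lambda/\nu)^\nu$, so that
\begin{equation}\label{qual}
 \lambda^\nu f_\alpha(\lambda)\le(\nu/t)^\nu .
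\end{equation}
The choice $t=\nu(\rho/s)^{2/(2\nu+1)}$ then gives
\begin{equation}\label{holder}
 \Phi_i(s)\le(1+\sqrt\nu)\,\rho^{\frac1{2\nu+1}}s^{\frac{2\nu}{2\nu+1}}\qquad\text{if }x^\dagger\in\X_{\nu,\rho},\ 0<\nu\le i .
\end{equation}

\section{The iterated Golub-Kahan-Tikhonov method}\label{sec:igkt}
\subsection{Definition of the method}
Golub-Kahan bidiagonalization with initial vector $y^\delta$ produces, in $\ell$ steps, a relation $TV_\ell=U_{\ell+1}B_{\ell+1,\ell}$. Here $B_{\ell+1,\ell}$ is lower bidiagonal, $U_{\ell+1}$ and $V_\ell$ have orthonormal columns, and those of $V_\ell$ span
\begin{equation*}
 \K_\ell\coloneqq\spn\{T^*y^\delta,AT^*y^\delta,\dots,A^{\ell-1}T^*y^\delta\}.
\end{equation*}
Put $T^{(\ell)}\coloneqq U_{\ell+1}B_{\ell+1,\ell}V_\ell^*=TV_\ell V_\ell^*$. Breakdown is allowed; $V_\ell V_\ell^*$ always stands for the orthogonal projector onto $\K_\ell$. The iGKT solution is
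\begin{equation}\label{igkt}
 x^{\delta,\ell}_{\alpha,i}\coloneqq\sum_{k=1}^i\alpha^{k-1}\bigl(T^{(\ell)*}T^{(\ell)}+\alpha I\bigr)^{-k}T^{(\ell)*}y^\delta,
 \qquad x^{\delta,\ell}_{\infty,i}\coloneqq0 .
\end{equation}
The LSQR iterate $x_\ell$ minimizes $\|y^\delta-Tx\|$ over $\K_\ell$. We denote its residual norm, which is nonincreasing in $\ell$, by
\begin{equation*}
 \eta_\ell\coloneqq\|y^\delta-Tx_\ell\|=\|(I-\mathcal R_\ell)y^\delta\|,
\end{equation*}
where $\mathcal R_\ell$ is the orthogonal projector onto $\Range(T^{(\ell)})$.

The regularization parameter is determined with the aid of the function $d_\ell\ge0$ given by
\begin{equation*}
 d_\ell(\alpha)^2\coloneqq\alpha^{2i+1}\bigl\langle(T^{(\ell)}T^{(\ell)*}+\alpha I)^{-2i-1}\mathcal R_\ell y^\delta,\mathcal R_\ell y^\delta\bigr\rangle .
\end{equation*}
Unless it vanishes identically, $d_\ell$ increases strictly and continuously from $0$ to $d_\ell(\infty)\coloneqq\|\mathcal R_\ell y^\delta\|$. Given $\tau\ge1$, we define $\alpha_*$ by
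\begin{equation}\label{rule}
 d_\ell(\alpha_*)=\tau\delta\quad\text{if }\tau\delta<\|\mathcal R_\ell y^\delta\|,\qquad \alpha_*=\infty\quad\text{otherwise}.
\end{equation}
For $\tau=1$, this is the rule of \cite[Section 6]{bdfr}. The quantities \eqref{igkt}, $\eta_\ell$, and $d_\ell$ are all computed from the small matrix $B_{\ell+1,\ell}$. Algorithm~\ref{algo} includes the choice of $\ell$ that our analysis suggests.

\begin{algorithm}[ht]
\caption{The iGKT method with a residual test for the dimension}\label{algo}
\textbf{Input:} $T$, $y^\delta$, $\delta$, $i$, $\tau$\\
\textbf{Output:} $x^{\delta,\ell}_{\alpha_*,i}$
\begin{algorithmic}[1]
\STATE Carry out Golub-Kahan steps at least until $\eta_\ell\le2\delta$
\STATE Determine $\alpha_*$ from \eqref{rule}
\STATE Evaluate \eqref{igkt} for $\alpha=\alpha_*$
\end{algorithmic}
\end{algorithm}

\subsection{Known results}\label{ssec:known}
Let $T$ be a matrix and let $\|T-T^{(\ell)}\|\le h_\ell$. The convergence rates of \cite{bdfr} concern the solution $\alpha$ of
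\begin{equation}\label{oldrule}
 d_\ell(\alpha)=\delta+h_\ell\|x^\dagger\| .
\end{equation}
For $x^\dagger\in\X_{\nu,\rho}$ with $0<\nu\le1$, \cite[Proposition 5]{bdfr} bounds the error by a term of order $(h_\ell+\delta)^{2\nu i/(2\nu i+1)}$, which is a little-$o$ term when $\nu<1$, plus a term involving $\|(I-\mathcal R_\ell)T\|$. For $\nu=1$ and $h_\ell\sim\delta$, the error is $O(\delta^{2i/(2i+1)})$ by \cite[Corollary 6]{bdfr}. When $i>1$, the constants involve small singular values of $T$. The Hilbert space version \cite[Theorem A.4]{bdfr} accordingly has further hypotheses for $i>1$. In particular, for $\nu=1$ the source element must lie in a finite-dimensional eigenspace of $A$.

For the rule \eqref{rule} with $\tau=1$, \cite[Proposition 7]{bdfr} states that no larger parameter gives a smaller error, provided that
\begin{equation}\label{oldass}
 \mathcal R_\ell Tx^\dagger=T^{(\ell)}x^\dagger .
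\end{equation}

\section{Convergence results}\label{sec:conv}
The following assumptions are in force throughout this section.

\begin{ass}\label{ass}
The operator $T\colon\X\to\Y$ is bounded and nonzero, $x^\dagger\in\ker(T)^\perp$, and $\|y^\delta-Tx^\dagger\|\le\delta$ with $\delta>0$. The integers $\ell,i\ge1$ and the real number $\tau\ge1$ are arbitrary, $\alpha_*$ is given by \eqref{rule}, and the arithmetic is exact.
\end{ass}

We write
\begin{equation*}
 \Err_\ell\coloneqq\|x^\dagger-x^{\delta,\ell}_{\alpha_*,i}\|,\qquad
 \Lambda_\ell\coloneqq\begin{cases}\|x^\dagger-x_\ell\|&\text{if }\eta_\ell>\delta,\\ 0&\text{if }\eta_\ell\le\delta.\end{cases}
\end{equation*}

\subsection{Error bounds}
Our first result says that \eqref{oldass} is not needed.

\begin{prop}\label{prop:mono}
For all $\alpha\ge\alpha_*$, we have $\Err_\ell\le\|x^\dagger-x^{\delta,\ell}_{\alpha,i}\|$.
\end{prop}

\begin{teo}\label{main}
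Let Assumptions~\ref{ass} hold. Then
\begin{align}
 \Err_\ell&\le\Phi_i\bigl((\tau+1)\delta+\eta_\ell\bigr),\label{up1}\\
 \Err_\ell&\le(\tau+2)\,\Phi_i(\delta)+\Lambda_\ell .\label{up2}
\end{align}
If $\tau>1$, then also
\begin{equation}\label{low}
 \Err_\ell\ge\frac{\tau-1}{2(\tau-1)+4\sqrt i}\,\bigl(\Phi_i(\delta)+\Lambda_\ell\bigr).
\end{equation}
\end{teo}

Both results are shown in Appendix~\ref{app:main}. The proofs do not use that $x^\dagger\perp\ker(T)$.

\begin{rmk}\label{rmk:old}
Theorem~\ref{main} contains the iGKT rates of \cite{bdfr}. Indeed, \eqref{oldrule} is the rule \eqref{rule} with $\tau=1+h_\ell\|x^\dagger\|/\delta$, and $\eta_\ell\le\|y^\delta-T^{(\ell)}x^\dagger\|\le\delta+h_\ell\|x^\dagger\|$. Therefore \eqref{up1} gives
\begin{equation*}
 \Err_\ell\le\Phi_i\bigl(3\delta+2h_\ell\|x^\dagger\|\bigr).
\end{equation*}
If $T$ is a matrix, or if $x^\dagger$ is a finite sum of eigenvectors of $A$, then $x^\dagger\in\Range(A^i)$. By \eqref{holder} with $\nu=i$, the error then is $O((\delta+h_\ell)^{2i/(2i+1)})$, with no further term.

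The theorem also shows that $h_\ell$ in \eqref{oldrule} causes a real loss. If $h_\ell\|x^\dagger\|\ge\delta$, then \eqref{oldrule} is the rule \eqref{rule} with $\tau=2$ and the valid noise bound $(\delta+h_\ell\|x^\dagger\|)/2$. By \eqref{low}, its error is at least $(2+4\sqrt i)^{-1}\Phi_i(h_\ell\|x^\dagger\|/2)$. When $T$ is not compact, $h_\ell$ is bounded away from zero. For fixed $i$ and $x^\dagger\neq0$, the rule \eqref{oldrule} then does not converge as $\delta\to0$, however $\ell$ is chosen.
\end{rmk}

\subsection{Convergence rates}
If $T$ is compact, with singular values $\sigma_1\ge\sigma_2\ge\dots$ (padded with zeros if need be), put
\begin{equation*}
 \omega_\ell\coloneqq\min_{0\le j\le\ell}\frac{\sigma_{j+1}}{\ell-j+1}.
\end{equation*}
Otherwise put $\omega_\ell\coloneqq\|T\|/(\ell+1)$.

\begin{coro}\label{cor:rates}
\begin{enumerate}
\item[\rm(a)] Let $\tau$ be fixed. If $\delta\to0$ and $\ell\to\infty$ in any manner, then $\Err_\ell\to0$, uniformly in $i$.
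\item[\rm(b)] There is a smallest $\ell_*\ge1$ with $\eta_{\ell_*}\le2\delta$. For all $\ell\ge\ell_*$, we have $\Err_\ell\le(\tau+3)\Phi_i(\delta)$, and
\begin{equation*}
 \Err_\ell\le(1+\sqrt\nu)\,\rho^{\frac1{2\nu+1}}\bigl((\tau+3)\delta\bigr)^{\frac{2\nu}{2\nu+1}}\qquad\text{if }x^\dagger\in\X_{\nu,\rho},\ 0<\nu\le i .
\end{equation*}
\item[\rm(c)] Let $x^\dagger\in\X_{\nu,\rho}$ with $0<\nu\le i$, and let $k\coloneqq\lceil2\nu+1\rceil$. For all $\ell\ge1$, we have $\eta_\ell\le\delta+\rho(k\omega_\ell)^{2\nu+1}$ and
\begin{equation}\label{rate}
 \Err_\ell\le(1+\sqrt\nu)\Bigl(\rho^{\frac1{2\nu+1}}\bigl((\tau+2)\delta\bigr)^{\frac{2\nu}{2\nu+1}}+\rho\,(k\omega_\ell)^{2\nu}\Bigr).
\end{equation}
\end{enumerate}
\end{coro}

\begin{proof}
Let $q$ be a polynomial of degree at most $\ell$ with $q(0)=1$ and $|q|\le1$ on the spectrum of $TT^*$. The minimality of the LSQR residual gives
\begin{equation}\label{respoly}
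 \eta_\ell\le\|q(TT^*)y^\delta\|\le\delta+\|q(TT^*)y\| .
\end{equation}
For $q(\lambda)=(1-\lambda/\|T\|^2)^\ell$, the last term tends to zero as $\ell\to\infty$, since $y\in\Range(T)$. Now (a) and (b) follow from \eqref{up1}, \eqref{holder}, and the properties of $\Phi_i$.

For (c), we use polynomials that are familiar from the theory of conjugate gradients \cite{ehn,hanke95}. Let $0\le j\le\ell$ and $\sigma=\sigma_{j+1}$; in the noncompact case let $j=0$ and $\sigma=\|T\|$. If $\sigma=0$, take for $q$ the product of the factors $1-\lambda/\sigma_n^2$ over the nonzero singular values, which gives $\eta_\ell\le\delta$. Otherwise let $m=\lfloor(\ell-j)/k\rfloor$, so that $2m+1\ge(\ell-j+1)/k$. The formula
\begin{equation*}
 q_m(\sigma^2\sin^2\vartheta)=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}
\end{equation*}
defines a polynomial of degree $m$ with $q_m(0)=1$ and $|q_m(\lambda)|\le\min\{1,\sigma/((2m+1)\sqrt\lambda)\}$ on $(0,\sigma^2]$. Put $q(\lambda)=q_m(\lambda)^k\prod_{n\le j}(1-\lambda/\sigma_n^2)$. This polynomial vanishes at the points of the spectrum above $\sigma^2$, and $|q|\le|q_m|^{2\nu+1}$ on $[0,\sigma^2]$. Hence $\|q(TT^*)y\|\le\rho\,(k\sigma/(\ell-j+1))^{2\nu+1}$, and \eqref{respoly} yields the bound for $\eta_\ell$. Inserting it into \eqref{up1} and \eqref{holder}, and using that $s\mapsto s^{2\nu/(2\nu+1)}$ is subadditive, gives \eqref{rate}.
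\end{proof}

The constants do not depend on $i$. Hence Algorithm~\ref{algo} with any choice $i=i(\delta)\to\infty$ is order optimal for all $\nu>0$ at once. For fixed $i$, the lower bound \eqref{low} carries the classical saturation and converse results, cf.\ \cite{neubauer97}, over to the iGKT method.

\begin{coro}\label{cor:conv}
Fix $i$, $\tau>1$, and $x^\dagger\ne0$. For each small $\delta>0$, choose any admissible $y^\delta$ and any $\ell=\ell(\delta)$.
\begin{enumerate}
\item[\rm(a)] We have $\liminf_{\delta\to0}\delta^{-2i/(2i+1)}\Err_\ell>0$.
\item[\rm(b)] Let $0<\nu\le i$. If $\Err_\ell=O(\delta^{2\nu/(2\nu+1)})$, then
\begin{equation}\label{maxiset}
 \|F_\lambda x^\dagger\|=O(\lambda^\nu)\ \text{ as }\lambda\to0\quad\text{when }\nu<i,\qquad x^\dagger\in\Range(A^i)\quad\text{when }\nu=i .
\end{equation}
Conversely, \eqref{maxiset} implies this rate if $\ell(\delta)\ge\ell_*$.
\end{enumerate}
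\end{coro}

\begin{proof}
Since $\|f_\beta(A)x^\dagger\|\ge\beta^i(\beta+\|T\|^2)^{-i}\|x^\dagger\|$, part (a) follows from \eqref{low} and \eqref{philow} with $\beta=\delta^{2/(2i+1)}$.

If the rate in (b) holds, then \eqref{low} provides $M>0$ with $\Phi_i(\delta)\le M\delta^{2\nu/(2\nu+1)}$ for small $\delta$. For small $\beta$, take $\delta=(2M\sqrt\beta)^{2\nu+1}$. Then $\delta\sqrt{i/\beta}>\Phi_i(\delta)$, and \eqref{philow} shows that $\|f_\beta(A)x^\dagger\|\le M(2M)^{2\nu}\beta^\nu$. As $f_\beta\ge2^{-i}$ on $[0,\beta]$, we get $\|F_\beta x^\dagger\|=O(\beta^\nu)$. For $\nu=i$, the norms $\|(A+\beta I)^{-i}x^\dagger\|$ stay bounded as $\beta\to0$, and monotone convergence gives $x^\dagger\in\Range(A^i)$.

The converse for $\nu=i$ is Corollary~\ref{cor:rates}(b). For $\nu<i$, there is an $M$ with $\|F_\lambda x^\dagger\|\le M\lambda^\nu$ for all $\lambda>0$. Splitting the spectrum at the points $2^n\beta$ gives
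\begin{equation*}
 \|f_\beta(A)x^\dagger\|^2\le M^2\beta^{2\nu}\Bigl(1+\sum_{n\ge0}2^{-2in}2^{2\nu(n+1)}\Bigr)=O(\beta^{2\nu}).
\end{equation*}
Take $\beta=\delta^{2/(2\nu+1)}$ and use $\Err_\ell\le(\tau+3)\Phi_i(\delta)$.
\end{proof}

Thus, for $\tau>1$, Algorithm~\ref{algo} attains the rate $\delta^{2i/(2i+1)}$ of \cite{bdfr} if and only if $x^\dagger\in\Range(A^i)$.

\section{The discretization error}\label{sec:disc}
In \cite{bdfr}, the source condition is imposed on the solution $x_n^\dagger$ of the discretized equation, and a bound $\|x^\dagger-x_n^\dagger\|\le f(n)\to0$ is assumed. One may proceed in the same way with Theorem~\ref{main}, which holds for matrices. The next result needs neither assumption. Its form is familiar from unprojected methods \cite{neubauer88,pv90}.

\begin{coro}\label{cor:disc}
Let $Q$ be an orthogonal projector in $\Y$, and let the bounded operator $\tilde T\colon\X\to\Y$ and the data $\tilde y$ satisfy $\|\tilde T-QT\|\le h$ and $\|\tilde y-\tilde Tx^\dagger\|\le\tilde\delta$ with $\tilde\delta>0$. Apply \eqref{igkt} and \eqref{rule} to $\tilde T$, $\tilde y$, and $\tilde\delta$, with any $\ell,i\ge1$ and $\tau\ge1$. Let $\tilde\Err_\ell$ be the distance from the result to $x^\dagger$, let $\tilde\eta_\ell$ be the LSQR residual norm, and put
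\begin{equation*}
 s\coloneqq(\tau+1)\tilde\delta+\tilde\eta_\ell+\sqrt2\,h\|x^\dagger\| .
\end{equation*}
If $Q=I$, then $\tilde\Err_\ell\le\Phi_i(s)$. For general $Q$ and $x^\dagger\in\X_{\nu,\rho}$ with $0<\nu\le i$,
\begin{equation*}
 \tilde\Err_\ell\le(1+\sqrt\nu)\,\rho^{\frac1{2\nu+1}}s^{\frac{2\nu}{2\nu+1}}+\rho\,\|A^\nu-(T^*QT)^\nu\| .
\end{equation*}
When $\nu\le1$, the last norm is at most $\|(I-Q)T\|^{2\nu}$.
\end{coro}

\begin{proof}
Let $\tilde A=\tilde T^*\tilde T$ and $A_Q=T^*QT$. Inequality \eqref{up1}, applied to $\tilde T$, shows for every $\alpha>0$ that
\begin{equation*}
 \tilde\Err_\ell\le\|f_\alpha(\tilde A)x^\dagger\|+\bigl((\tau+1)\tilde\delta+\tilde\eta_\ell\bigr)\sqrt t .
\end{equation*}
Let $G$ be gamma distributed with shape $i$ and rate $\alpha$, let $Z$ be an independent standard normal variable, and put $\xi=\sqrt{2G}\,Z$. Then $\mathbb E\cos(\xi\sigma)=\mathbb E\exp(-G\sigma^2)=f_\alpha(\sigma^2)$ for real $\sigma$, and $\mathbb E\xi^2=2t$. The self-adjoint operators
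\begin{equation*}
 H=\begin{bmatrix}0&(QT)^*\\ QT&0\end{bmatrix},\qquad \tilde H=\begin{bmatrix}0&\tilde T^*\\ \tilde T&0\end{bmatrix}
\end{equation*}
differ by at most $h$ in norm, so Duhamel's formula gives $\|\cos(\xi H)-\cos(\xi\tilde H)\|\le|\xi|h$. Taking expectations and leading blocks, we obtain $\|f_\alpha(\tilde A)-f_\alpha(A_Q)\|\le\sqrt{2t}\,h$. Hence $\tilde\Err_\ell\le\|f_\alpha(A_Q)x^\dagger\|+s\sqrt t$, which settles the case $Q=I$.

For general $Q$, \eqref{qual} gives $\|f_\alpha(A_Q)x^\dagger\|\le\rho(\nu/t)^\nu+\rho\|A^\nu-A_Q^\nu\|$, and we choose $t$ as for \eqref{holder}. Finally, let $\gamma=\|(I-Q)T\|$, so that $A_Q\le A\le A_Q+\gamma^2I$. For $\nu\le1$, the function $\lambda^\nu$ is operator monotone, and thus $A_Q^\nu\le A^\nu\le(A_Q+\gamma^2I)^\nu\le A_Q^\nu+\gamma^{2\nu}I$.
\end{proof}

Consider the discretization of \cite[Section 2.1]{bdfr}, with orthonormal bases and orthogonal projectors $P_n$ onto $\X_n\subset\X$ and $Q_n$ onto $T(\X_n)$. It corresponds to $\tilde T=TP_n$, $\tilde y=Q_ny^\delta$, $Q=I$, and $h=\|T(I-P_n)\|$. One may take $\tilde\delta=\delta+hE$ with any $E\ge\|x^\dagger\|$. Once $\tilde\eta_\ell\le2\tilde\delta$, the total error is at most $(\tau+5)\Phi_i(\delta+hE)$.

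\section{Examples}\label{sec:ex}
The examples are worked out analytically. For computations with the rule \eqref{rule}, we refer to \cite[Section 7]{bdfr}.

\begin{exmp}
Let $\sigma_j\asymp j^{-a}$ with $a>0$, and let $x^\dagger\in\X_{\nu,\rho}$ with $0<\nu\le i$. Then $\omega_\ell=O(\ell^{-a-1})$, and Corollary~\ref{cor:rates}(c) shows that $\ell_*=O(\delta^{-1/((2\nu+1)(a+1))})$. Since $h_\ell\ge\sigma_{\ell+1}$, the condition $h_\ell\sim\delta$ requires at least of the order of $\delta^{-1/a}$ steps. For $a=\nu=1$, the two orders are $\delta^{-1/6}$ and $\delta^{-1}$.
\end{exmp}

\begin{exmp}
Two classical constructions, cf.\ \cite{ehn,nem92}, show that the orders $\delta^{2\nu/(2\nu+1)}$ and $\ell^{-2\nu}$ in \eqref{rate} cannot be improved uniformly over operators with $\|T\|\le1$. First let $T=\sigma\in(0,1]$ be a scalar, $x^\dagger=\rho\sigma^{2\nu}$, $\delta=\rho\sigma^{2\nu+1}$, and $y^\delta=0$. The error is $\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$. In particular, for $\nu=1$ and $i>1$, the rate $\delta^{2i/(2i+1)}$ cannot hold with a constant that is independent of the matrix.

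Next, let $\lambda_0,\dots,\lambda_\ell$ be the extremal points of the Chebyshev polynomial of degree $\ell$ for the interval $[(\ell+1)^{-2},1]$, with Lagrange polynomials $L_0,\dots,L_\ell$. Evaluating the Chebyshev polynomial at $0$ gives $M\coloneqq\sum_j|L_j(0)|=\cosh(\ell\log(1+2/\ell))<4$. Take $T=\diag(\sqrt{\lambda_j})$, $x^\dagger=A^\nu w$ with $w_j^2=\rho^2|L_j(0)|/M$, and $y^\delta=y$. The error of any element of $\K_\ell$ is $q(A)x^\dagger$ for a polynomial $q$ of degree at most $\ell$ with $1=q(0)\le\sum_j|L_j(0)||q(\lambda_j)|$. By the Cauchy-Schwarz inequality, its norm is at least $\rho(\ell+1)^{-2\nu}/4$.
\end{exmp}

\begin{exmp}
The order $i^{-1/2}$ of the constant in \eqref{low} is sharp. For $T=1$, $x^\dagger=y^\delta=1$, and $\tau\delta<1$, we have $\Err_1=(\tau\delta)^{2i/(2i+1)}$ and $\Lambda_1=0$. Inequality \eqref{philow} with $\beta=(\delta\sqrt i)^{2/(2i+1)}$ gives
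\begin{equation*}
 \limsup_{\delta\to0}\Err_1/\Phi_i(\delta)\le(\tau^2/i)^{i/(2i+1)}\le2\tau/\sqrt i .
\end{equation*}

The restriction $\tau>1$ is needed as well. Let $\tau=1$, $T=\diag(1,\varepsilon)$ with $0<\varepsilon<1$, $x^\dagger=(1,0)$, $y^\delta=(1,\delta)$, and $\ell=2$. For fixed $\alpha$ and $\varepsilon\to0$, we have $d_2(\alpha)^2\to z_\alpha(1)^{2i+1}+\delta^2>\delta^2$ and $\|x^\dagger-x^{\delta,2}_{\alpha,i}\|\to f_\alpha(1)$. As $\alpha$ is arbitrary, Proposition~\ref{prop:mono} shows that $\Err_2\to0$, whereas $\Phi_i(\delta)>0$ does not depend on $\varepsilon$. The lower bound survives for $\tau=1$ in the worst case over the noise. For $y^\delta=y$, we may apply \eqref{low} with noise bound $\delta/2$ and safety factor $2$ to get $\Err_\ell\ge\Phi_i(\delta)/(4+8\sqrt i)$.
\end{exmp}

\section{Conclusion}\label{sec:end}
The effect of the Golub-Kahan reduction on iterated Tikhonov regularization is governed by the LSQR residual, which is available during the computations, rather than by $\|T-T^{(\ell)}\|$. With the rule \eqref{rule}, the iGKT method satisfies the error bound of optimally tuned unprojected iterated Tikhonov regularization, up to the factor $\tau+3$, as soon as this residual is at most $2\delta$. For $\tau>1$, its error is determined for every $\ell$ up to factors that depend only on $\tau$ and $i$. Rounding errors and the Arnoldi variant of the method are not covered by our analysis.

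\appendix
\numberwithin{equation}{section}
\section{Appendix}
We prove Proposition~\ref{prop:mono} and Theorem~\ref{main}, with the abbreviations of Table~\ref{tab}. The only property of $x$ that we use is that $e\coloneqq b-Tx$ satisfies $\|e\|\le\delta$. The subscript of $z_\alpha$, $f_\alpha$, and $g_\alpha$ is dropped when $\alpha$ is fixed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Appendix & $x$ & $b$ & $K$ & $T_\ell$ & $x_\alpha$ & $x_\alpha^\ell$ & $\eta$ & $d$\\
\hline
Main text & $x^\dagger$ & $y^\delta$ & $TT^*$ & $T^{(\ell)}$ & $x^\delta_{\alpha,i}$ & $x^{\delta,\ell}_{\alpha,i}$ & $\eta_\ell$ & $d_\ell$\\
\hline
\end{tabular}
\caption{Abbreviations used in the appendix.}\label{tab}
\end{table}

\subsection{Interpolation at the Ritz values}
All quantities depend on $\ell$ only through $\K_\ell$, so we may assume that $\ell=\dim\K_\ell$. If $T^*b=0$, this means that $\ell=0$; the sums and products over $j$ below then are empty, and the arguments remain valid.

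Since $\K_\ell\subset\ker(T)^\perp$, the operator $T_\ell$ has rank $\ell$. Let $T_\ell v_j=\sqrt{\theta_j}\,u_j$, $1\le j\le\ell$, be its singular value decomposition, with $\theta_j>0$. Put $b_j\coloneqq\langle b,u_j\rangle$ and
\begin{equation*}
 r\coloneqq b-Tx_\ell=b-\sum_jb_ju_j,\qquad p(\lambda)\coloneqq\prod_j(1-\lambda/\theta_j).
\end{equation*}
Then $\|r\|=\eta$ and $r\perp u_j$ for all $j$. Induction on $k$ shows that $A^kT^*b=(T_\ell^*T_\ell)^kT_\ell^*b$ for $k<\ell$. In particular, $T_\ell^*T_\ell$ has a cyclic vector in $\K_\ell$, so the $\theta_j$ are distinct. Because $T=T_\ell$ on $\K_\ell$, we also have $K^kb=(T_\ell T_\ell^*)^kb$ for $k\le\ell$. Hence $p(K)b=r$.

For a function $\phi$, let $L\phi$ be the polynomial of degree less than $\ell$ that interpolates $\phi$ at $\theta_1,\dots,\theta_\ell$, and put $\zeta_\phi\coloneqq(L\phi)(K)b$. The two identities for powers give
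\begin{equation}\label{zeta}
 \zeta_\phi=(L\phi)(0)\,r+\sum_j\phi(\theta_j)b_ju_j,\qquad T^*\zeta_\phi=\sum_j\sqrt{\theta_j}\,\phi(\theta_j)b_jv_j .
\end{equation}
Comparison with the definitions in Section~\ref{sec:igkt} shows that
\begin{equation}\label{repr}
 x_\alpha^\ell=T^*\zeta_g,\qquad x_\ell=T^*\zeta_{1/\lambda},\qquad b-Tx_\alpha^\ell=r+\sum_jf(\theta_j)b_ju_j,\qquad d(\alpha)^2=\sum_jz(\theta_j)^{2i+1}b_j^2 .
\end{equation}

Let $\mathcal C$ be the set of finite sums $\sum_{k\ge1}m_kz^k$ with all $m_k\ge0$. It is closed under multiplication and contains $f$ and $g$.

\begin{lem}\label{lem:interp}
Every $\phi\in\mathcal C$ can be written as $\phi=L\phi+p\,R\phi$ with $R\phi\in\mathcal C$. Moreover:
\begin{enumerate}
\item[\rm(a)] $0\le(L\phi)(0)\le\phi(0)$;
\item[\rm(b)] $\langle\phi(K)b,r\rangle\ge\langle\phi(K)r,r\rangle$;
\item[\rm(c)] $0\le Rg\le g$ on $[0,\infty)$, and $(Lg)(0)\le\sum_j1/\theta_j$.
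\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta>0$ and $a=z(\theta)\in(0,1)$. We have $z(\lambda)-a=(1-\lambda/\theta)(1-a)z(\lambda)$. Factoring $z^k-a^k$, we find for $\phi=\sum_km_kz^k$ that
\begin{equation}\label{step}
 \phi(\lambda)=\phi(\theta)+(1-\lambda/\theta)\sum_{k\ge1}m_k'z(\lambda)^k,\qquad m_k'=(1-a)\sum_{n\ge0}a^nm_{k+n}.
\end{equation}
The new coefficients are nonnegative. If the sequence $(m_k)$ is nonincreasing, then so is $(m_k')$, and $m_k'\le m_k$.

Starting from $\phi_0=\phi$ and applying \eqref{step} with $\theta=\theta_1,\dots,\theta_\ell$ in turn, we obtain $\phi_1,\dots,\phi_\ell\in\mathcal C$ with
\begin{equation}\label{newton}
 \phi_{j-1}(\lambda)=\phi_{j-1}(\theta_j)+(1-\lambda/\theta_j)\phi_j(\lambda).
\end{equation}
Therefore $\phi=\sum_j\phi_{j-1}(\theta_j)\prod_{n<j}(1-\lambda/\theta_n)+p\,\phi_\ell$. The sum has degree less than $\ell$ and agrees with $\phi$ at the nodes, so it equals $L\phi$. We put $R\phi=\phi_\ell$. Then $(L\phi)(0)=\sum_j\phi_{j-1}(\theta_j)\ge0$ and $\phi(0)=(L\phi)(0)+R\phi(0)$, which gives (a).

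By \eqref{newton}, $\phi_{j-1}(\lambda)\le\phi_{j-1}(\theta_j)+\phi_j(\lambda)$ for $\lambda\ge0$. Summing over $j$ yields $\phi\le(L\phi)(0)+R\phi$ on $[0,\infty)$. Since $\phi(K)b=\zeta_\phi+(R\phi)(K)r$, it follows from \eqref{zeta} that
\begin{equation*}
 \langle\phi(K)b,r\rangle=(L\phi)(0)\,\|r\|^2+\langle(R\phi)(K)r,r\rangle\ge\langle\phi(K)r,r\rangle .
\end{equation*}
This is (b). Finally, the coefficients of $g$ are nonincreasing. For $\phi=g$ we thus have $0\le\phi_j\le g$ for all $j$, and $\phi_{j-1}(\theta_j)\le g(\theta_j)\le1/\theta_j$. This gives (c).
\end{proof}

\subsection{The effect of the projection}
\begin{lem}\label{lem:proj}
For every $\alpha>0$,
\begin{align}
 \|x-x_\alpha^\ell\|&\le\|f(A)x\|+\delta\sqrt t+\min\bigl\{\eta\sqrt t,\ \|x-x_\ell\|\bigr\},\label{p1}\\
 \|x-x_\alpha\|^2&\le\|x-x_\alpha^\ell\|^2+t\delta^2,\label{p2}\\
 \|x-x_\ell\|^2&\le\|x-x_\alpha^\ell\|^2+t\delta^2\qquad\text{if }\eta\ge\delta .\label{p3}
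\end{align}
\end{lem}

\begin{proof}
Let $c=Rg$, so that $0\le c\le g$. From $g=Lg+pc$ and $p(K)b=r$, we get
\begin{equation}\label{key}
 x_\alpha-x_\alpha^\ell=T^*c(K)r=c(A)T^*r .
\end{equation}
Combining this with \eqref{split}, and then using $r=T(x-x_\ell)+e$, gives
\begin{align*}
 x-x_\alpha^\ell&=f(A)x-g(A)T^*e+c(A)T^*r\\
 &=f(A)x-(g-c)(A)T^*e+c(A)A(x-x_\ell).
\end{align*}
Applying \eqref{filter} to each of these two lines proves \eqref{p1}.

To show \eqref{p2}, let $\zeta=c(K)r$, $N=\|T^*\zeta\|^2$, and $J=\langle f(K)b,\zeta\rangle$. Since $T(x-x_\alpha)=f(K)b-e$, equation \eqref{key} gives
\begin{equation*}
 \|x-x_\alpha^\ell\|^2-\|x-x_\alpha\|^2=N+2J-2\langle e,\zeta\rangle .
\end{equation*}
As $fc\in\mathcal C$, Lemma~\ref{lem:interp}(b) shows that $J\ge\langle(fc)(K)r,r\rangle\ge0$. Next, we have $c\le t(f+\lambda c)$ on $[0,\infty)$. This is clear if $t\lambda\ge1$, and otherwise it follows from $c\le t$ and $f\ge1-t\lambda$. Multiplying by $c$, we obtain $\|\zeta\|^2\le t(J+N)$. Thus $2\langle e,\zeta\rangle\le t\delta^2+J+N$, and \eqref{p2} follows.

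To show \eqref{p3}, let $\psi(\lambda)=1/\lambda-g(\lambda)$ and, now, $\zeta=\zeta_\psi$ and $N=\|T^*\zeta\|^2$. By \eqref{repr}, $x_\ell-x_\alpha^\ell=T^*\zeta$. The interpolant of $1/\lambda$ is $(1-p(\lambda))/\lambda$, whose value at $0$ is $S\coloneqq\sum_j1/\theta_j$. Hence $\mu\coloneqq(L\psi)(0)=S-(Lg)(0)$. By Lemma~\ref{lem:interp}(c), $\mu\ge0$, and by Lemma~\ref{lem:interp}(a), $\mu+t\ge S\ge1/\theta_j$ for all $j$. Therefore \eqref{zeta} gives
\begin{equation*}
 \|\zeta\|^2=\mu^2\eta^2+\sum_j\psi(\theta_j)^2b_j^2\le(\mu+t)(\mu\eta^2+N),
\end{equation*}
so that $2\langle e,\zeta\rangle\le(\mu+t)\delta^2+\mu\eta^2+N$. Since $T(x-x_\ell)=r-e$ and $\langle r,\zeta\rangle=\mu\eta^2$, we conclude that
\begin{equation*}
 \|x-x_\alpha^\ell\|^2-\|x-x_\ell\|^2=N+2\mu\eta^2-2\langle e,\zeta\rangle\ge\mu(\eta^2-\delta^2)-t\delta^2 .\qedhere
\end{equation*}
\end{proof}

\subsection{The dependence on the regularization parameter}
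\begin{lem}\label{lem:rule}
If $0<\alpha<\infty$ and $d(\alpha)\ge\delta$, then
\begin{equation}\label{r1}
 \frac{\partial}{\partial\alpha}\|x-x_\alpha^\ell\|^2\ge0\qquad\text{and}\qquad\|x-x_\alpha^\ell\|\ge\frac{d(\alpha)-\delta}{\sqrt\alpha}.
\end{equation}
Moreover, for all $0<\beta<\alpha\le\infty$,
\begin{equation}\label{r2}
 \|x_\beta^\ell-x_\alpha^\ell\|\le d(\alpha)\sqrt{i/\beta}.
\end{equation}
\end{lem}

\begin{proof}
Write $d=d(\alpha)$, and let $\zeta=\zeta_\phi$ for $\phi=z^{i+1}$. By Lemma~\ref{lem:interp}(a), $\mu\coloneqq(L\phi)(0)$ lies in $[0,1]$. Put $D\coloneqq(d^2+\mu\eta^2)^{1/2}$. From \eqref{zeta}, \eqref{repr}, $z\le1$, and $\lambda z\le\alpha$, we obtain
\begin{equation*}
 \langle b-Tx_\alpha^\ell,\zeta\rangle=D^2,\qquad
 \|\zeta\|^2=\mu^2\eta^2+\sum_jz(\theta_j)^{2i+2}b_j^2\le D^2,\qquad \|T^*\zeta\|^2\le\alpha d^2 .
\end{equation*}
Since $D\ge d\ge\delta$, it follows that
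\begin{equation}\label{pair}
 \langle x-x_\alpha^\ell,T^*\zeta\rangle=\langle b-Tx_\alpha^\ell-e,\zeta\rangle\ge D(D-\delta)\ge d(d-\delta)\ge0 .
\end{equation}
The nodes $\theta_j$ do not depend on $\alpha$, and $\partial g_\alpha/\partial\alpha=-i\alpha^{-2}z_\alpha^{i+1}$. Hence $\partial x_\alpha^\ell/\partial\alpha=-i\alpha^{-2}T^*\zeta$, and the derivative in \eqref{r1} is $2i\alpha^{-2}$ times the left-hand side of \eqref{pair}. The second inequality in \eqref{r1} follows from \eqref{pair} and the Cauchy-Schwarz inequality.

For \eqref{r2}, put $z_\infty=f_\infty=1$ and $u=z_\beta/z_\alpha$, so that $z_\beta\le u\le1$. Then
\begin{equation*}
 (1-u^i)^2\le1-u^i\le i(1-u)\le i(1-z_\beta)=\frac i\beta\,\lambda z_\beta\le\frac i\beta\,\lambda z_\alpha .
\end{equation*}
Thus $(f_\alpha-f_\beta)^2=z_\alpha^{2i}(1-u^i)^2\le(i/\beta)\lambda z_\alpha^{2i+1}$, and
\begin{equation*}
 \|x_\beta^\ell-x_\alpha^\ell\|^2=\sum_j\frac{(f_\alpha(\theta_j)-f_\beta(\theta_j))^2}{\theta_j}\,b_j^2\le\frac i\beta\,d(\alpha)^2 .\qedhere
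\end{equation*}
\end{proof}

\subsection{Proofs of the main results}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:mono}]
There is nothing to show if $\alpha_*=\infty$. Otherwise $d(\alpha)\ge\tau\delta\ge\delta$ for $\alpha\ge\alpha_*$. By \eqref{r1}, the error is nondecreasing on $[\alpha_*,\infty)$, and it is continuous at $\alpha=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $d(\alpha_*)\le\tau\delta$, also when $\alpha_*=\infty$. Using Proposition~\ref{prop:mono} for $\beta\ge\alpha_*$ and \eqref{r2} for $\beta<\alpha_*$, we get
\begin{equation*}
 \Err_\ell\le\|x-x_\beta^\ell\|+\tau\delta\sqrt{i/\beta}\qquad\text{for all }\beta>0 .
\end{equation*}
Inserting \eqref{p1} and taking the infimum over $\beta$ yields both \eqref{up1} and
\begin{equation*}
 \Err_\ell\le\Phi_i\bigl((\tau+1)\delta\bigr)+\|x-x_\ell\| .
\end{equation*}
The last inequality gives \eqref{up2} if $\eta>\delta$, and \eqref{up1} gives it if $\eta\le\delta$.

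Now let $\tau>1$. If $\alpha_*=\infty$, then $\Err_\ell=\|x\|\ge\Phi_i(\delta)$, and letting $\alpha\to\infty$ in \eqref{p3} shows that $\Lambda_\ell\le\|x\|$. Hence $\Phi_i(\delta)+\Lambda_\ell\le2\Err_\ell$, which implies \eqref{low}. Otherwise take $\alpha=\alpha_*$ and $t=i/\alpha_*$. The second inequality in \eqref{r1} becomes
\begin{equation}\label{noise}
 \delta\sqrt t\le\frac{\sqrt i}{\tau-1}\,\Err_\ell .
\end{equation}
By \eqref{split}, \eqref{filter}, and \eqref{p2},
\begin{equation*}
 \Phi_i(\delta)\le\|f(A)x\|+\delta\sqrt t\le\|x-x_\alpha\|+2\delta\sqrt t\le\Err_\ell+3\delta\sqrt t,
\end{equation*}
while \eqref{p3} gives $\Lambda_\ell\le\Err_\ell+\delta\sqrt t$. Adding these two bounds and using \eqref{noise}, we arrive at
\begin{equation*}
 \Phi_i(\delta)+\Lambda_\ell\le\Bigl(2+\frac{4\sqrt i}{\tau-1}\Bigr)\Err_\ell ,
\end{equation*}
which is \eqref{low}.
\end{proof}

\begin{thebibliography}{99}
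\small
\bibitem{alqahtani} A. Alqahtani, R. Ramlau, and L. Reichel, Error estimates for Golub-Kahan bidiagonalization with Tikhonov regularization for ill-posed operator equations, \emph{Inverse Problems} 39 (2023), 025002.
\bibitem{iat} D. Bianchi, M. Donatelli, D. Furch\`i, and L. Reichel, Convergence analysis and parameter estimation for the iterated Arnoldi-Tikhonov method, \emph{Numer. Math.} 157 (2025), 749--779.
\bibitem{bdfr} D. Bianchi, M. Donatelli, D. Furch\`i, and L. Reichel, The iterated Golub-Kahan-Tikhonov method, arXiv:2507.12307 (2025).
\bibitem{bjorck88} \AA. Bj\"orck, A bidiagonalization algorithm for solving large and sparse ill-posed systems of linear equations, \emph{BIT} 28 (1988), 659--670.
\bibitem{cp26} T. Chen and D. Persson, Optimal near-optimality bounds for the Lanczos method for matrix functions, arXiv:2608.07160 (2026).
\bibitem{druskin} V. Druskin, On monotonicity of the Lanczos approximation to the matrix exponential, \emph{Linear Algebra Appl.} 429 (2008), 1679--1683.
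\bibitem{ehn} H. W. Engl, M. Hanke, and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{fgs14} A. Frommer, S. G\"uttel, and M. Schweitzer, Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 1602--1624.
\bibitem{fm99} A. Frommer and P. Maass, Fast CG-based methods for Tikhonov-Phillips regularization, \emph{SIAM J. Sci. Comput.} 20 (1999), 1831--1850.
\bibitem{gs25} D. Gerth and K. M. Soodhalter, Hybrid CG-Tikhonov is a filtration of the CG Lanczos vectors, arXiv:2505.24056 (2025).
\bibitem{gfrerer} H. Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, \emph{Math. Comp.} 49 (1987), 507--522.
\bibitem{hanke95} M. Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, Harlow, 1995.
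\bibitem{hanke97} M. Hanke, Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems, \emph{Numer. Funct. Anal. Optim.} 18 (1997), 971--993.
\bibitem{hrs25} L. Hucker, M. Rei\ss, and T. Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542 (2025).
\bibitem{kindermann} S. Kindermann, Regularization of linear inverse problems by rational Krylov methods, arXiv:2601.10389 (2026).
\bibitem{nem86} A. S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, \emph{USSR Comput. Math. Math. Phys.} 26(2) (1986), 7--16.
\bibitem{nem92} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{neubauer88} A. Neubauer, An a posteriori parameter choice for Tikhonov regularization in the presence of modeling error, \emph{Appl. Numer. Math.} 4 (1988), 507--519.
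\bibitem{neubauer97} A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, \emph{SIAM J. Numer. Anal.} 34 (1997), 517--527.
\bibitem{os81} D. P. O'Leary and J. A. Simmons, A bidiagonalization-regularization procedure for large scale discretizations of ill-posed problems, \emph{SIAM J. Sci. Statist. Comput.} 2 (1981), 474--489.
\bibitem{ps82} C. C. Paige and M. A. Saunders, LSQR: An algorithm for sparse linear equations and sparse least squares, \emph{ACM Trans. Math. Software} 8 (1982), 43--71.
\bibitem{pv90} R. Plato and G. Vainikko, On the regularization of projection methods for solving ill-posed problems, \emph{Numer. Math.} 57 (1990), 63--79.
\bibitem{raus} T. Raus, On the discrepancy principle for the solution of ill-posed problems (in Russian), \emph{Acta Comment. Univ. Tartuensis} 672 (1984), 16--26.
\bibitem{rh07} T. Raus and U. H\"amarik, On the quasioptimal regularization parameter choices for solving ill-posed problems, \emph{J. Inverse Ill-Posed Probl.} 15 (2007), 419--439.
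\bibitem{saad92} Y. Saad, Analysis of some Krylov subspace approximations to the matrix exponential operator, \emph{SIAM J. Numer. Anal.} 29 (1992), 209--228.
\bibitem{schweitzer} M. Schweitzer, Near instance optimality of the Lanczos method for Stieltjes and related matrix functions, arXiv:2503.04427 (2025).
\bibitem{th99} U. Tautenhahn and U. H\"amarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, \emph{Inverse Problems} 15 (1999), 1487--1505.
\bibitem{vbg26} R. Verma, H. Bajpai, and A. K. Giri, Randomized Krylov-projected iterated Tikhonov regularization for large-scale ill-posed problems under a posteriori stopping rule, arXiv:2607.24138 (2026).
\end{thebibliography}

\end{document}
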